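# Robust covariance estimation for matrix-valued data with corrupted rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sample of $n$ matrices of size $p\times q$, a defective sensor spoils the same row of every observation. The row covariance is then lost, but the other rows still carry the shape of the column covariance. This work determines how much of such contamination a matrix affine equivariant estimator of that shape can resist. For $p<q$, a single row breaks the matrix minimum covariance determinant (MMCD) estimator. We show that for $p\le q$ it is possible to resist $m$ rows, $1\le m<p/2$, together with $k$ outlying observations if and only if $(n-2k-m-1)(p-2m)\ge q$, apart from one exceptional case. We also give the exact criterion for $p>q$. The estimators attaining it trim generalized eigenvalues. At the matrix normal model with $n\gtrsim p+q$ and $m\le p/4$ corrupted rows, such trimming has error of order $(m+\sqrt q)/\sqrt{np}$. This rate is optimal among equivariant estimators whenever $m+\sqrt q\ge\log p$. Hence about $\sqrt q$ rows can be corrupted without changing the rate. For much larger $m$, equivariant estimators are provably less accurate than non-equivariant ones.

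**Keywords:** Matrix-variate distributions · Covariance with Kronecker structure · Breakdown point · Eigenvalue interlacing · Minimax rate

## 1 Introduction

Matrix-valued observations arise when $p$ variables are recorded at $q$ time points or under $q$ conditions. A sample $\mathfrak X=(X_1,\dots,X_n)$ of this kind is commonly modeled by $\operatorname{cov}(\operatorname{vec}X_i)=\Sigma^{\rm col}\otimes\Sigma^{\rm row}$. Under the matrix normal distribution $\mathcal{MN}(M,\Sigma^{\rm row},\Sigma^{\rm col})$, the maximum likelihood estimators (MLEs) solve
$$
\Sigma^{\rm row}=\frac1{qn}\sum_i(X_i-\bar X)(\Sigma^{\rm col})^{-1}(X_i-\bar X)',\qquad
\Sigma^{\rm col}=\frac1{pn}\sum_i(X_i-\bar X)'(\Sigma^{\rm row})^{-1}(X_i-\bar X),\tag{1}
$$
see Dutilleul (1999). Their existence is studied by Soloveychik and Trushin (2016), Drton et al. (2021), and Derksen and Makam (2021). Error bounds for clean data are due to Franks et al. (2021) and He and Cheng (2026).

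Mayrhofer et al. (2024) introduced the MMCD estimators, which solve (1) on the $h$ observations that give the smallest determinant. They are equivariant under the matrix affine maps $X\mapsto AXB+C$. The authors define a joint breakdown point for the two factors and report the maximal value $\lfloor(n-d)/2\rfloor/n$, where $d=\lfloor p/q+q/p\rfloor$.

Contamination can also run along another direction of the data array. In their handwriting example, Mayrhofer et al. (2024) remove an unreliable variable, that is, a row, before the analysis. If a row is wrong throughout, no observation is clean. The usual cellwise framework (Alqallaf et al., 2009; Hubert et al., 2026) does not cover this case either, since it limits the fraction of bad entries at each position. Greenewald and Hero (2015) handle sensor failures by a sparse correction to the covariance, which depends on the coordinates.

A corrupted row destroys the row factor, but it need not destroy the column factor. We therefore ask **how many corrupted rows a matrix affine equivariant estimator of the column factor can resist.** Such an estimator cannot search for the bad rows, because it does not distinguish rows from their linear combinations. To our knowledge, the question has not been considered before.

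We give the exact answer for all dimensions and sample sizes, with outlying observations allowed at the same time. For $p\le q$, each bad observation costs two observations, and each bad row costs two rows *and one observation*. We also determine the optimal error rate under row contamination, and show that equivariance makes it slower when many rows are corrupted.

Several ideas come from earlier work. Bounding breakdown by a group action goes back to Davies (1987) and Davies and Gather (2005). The loss of $2m$ sensors to $m$ attacked ones is familiar from secure state estimation (Fawzi et al., 2014). Optimizing over the worst direction follows projection and depth estimators (Maronna et al., 1992; Paindaveine and Van Bever, 2018). The integers $\rho_b$ below are the expected values, by a dimension count, of the minimal ranks of Drton et al. (2021); see Reineke (2022) for their meaning for quiver representations.

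Section 2 defines the estimators, and Section 3 states their properties. Section 4 evaluates the breakdown criterion for three data formats, and Section 5 concludes. All proofs are in the supplement.

## 2 The spectral trimming estimators

Throughout, $q\ge2$. Since the factors are identified only up to scale, the target is the column *shape* $\Gamma_0=\Sigma^{\rm col}/\det(\Sigma^{\rm col})^{1/q}$. For a sample $\mathfrak Y$ and a $q\times q$ matrix $\Omega\succeq0$, let
$$S(\Omega)=\sum_i(Y_i-\bar Y)\,\Omega\,(Y_i-\bar Y)'\in\mathbb R^{p\times p}.$$
For a shape $\Gamma$ and $V\in\mathbb R^{q\times b}$ with $V'\Gamma V=I_b$, put
$$
\lambda_j(V;\Gamma,\mathfrak Y)=\max_{\dim U=j}\ \min_{0\ne u\in U}\frac{u'S(VV')u}{u'S(\Gamma^{-1})u},\qquad j=1,\dots,p,\tag{2}
$$
with $0/0=0$ and $\lambda_0=1$. If $S(I)$ is invertible, these are the ordered eigenvalues of $S(\Gamma^{-1})^{-1}S(VV')$. The likelihood equations prescribe their mean.

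**Proposition 1.** *Let $S(I)$ be invertible. Then $\Gamma$ is the column shape of a solution of (1) for the sample $\mathfrak Y$ if and only if*
$$\frac1p\sum_{j=1}^p\lambda_j(v;\Gamma,\mathfrak Y)=\frac1q\qquad\text{for all }v\in\mathbb R^q\text{ with }v'\Gamma v=1.$$

We call $\mathfrak Y$ a *$(k,m)$-corruption* of $\mathfrak X$ if there are $n-k$ observations and a common set of $p-m$ rows on which the two samples agree. All other entries are arbitrary and may depend on $\mathfrak X$. Corrupted rows act on the eigenvalues (2) as outliers act on order statistics.

**Lemma 1.** *If $\mathfrak Y$ is a $(0,m)$-corruption of $\mathfrak X$ and $m<j\le p-m$, then*
$$\lambda_{j+m}(V;\Gamma,\mathfrak X)\le\lambda_j(V;\Gamma,\mathfrak Y)\le\lambda_{j-m}(V;\Gamma,\mathfrak X).$$

Both statements are proved in Supplement B. They suggest replacing the mean in Proposition 1 by a trimmed mean or by an order statistic.

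**Definition 1.** For $2m<p$, the *trimmed estimator* $\hat\Gamma_T$ minimizes
$$L(\Gamma)=\max_{v'\Gamma v=1}\Bigl|\frac q{p-2m}\sum_{j=m+1}^{p-m}\lambda_j(v;\Gamma,\mathfrak Y)-1\Bigr|.$$

In small samples some eigenvalues vanish in suitable directions even for clean data. The second estimator uses the last one that is guaranteed to be positive. Let $N=n-2k-1$ and $P=p-m$. For $1\le b<q$, let $\rho_b$ be the smallest integer $\rho\ge0$ with
$$(P-\rho)(Nb-\rho)\le b(q-b).\tag{3}$$

**Definition 2.** The *depth estimator* $\hat\Gamma_D$ maximizes
$$D(\Gamma)=\max_{|H|=n-k}\ \min_{J\subseteq H,\ |J|=n-2k}\ \min_{1\le b<q}\ \min_{V'\Gamma V=I_b}\lambda_{\rho_b}(V;\Gamma,\mathfrak Y_J),$$
where $H\subseteq\{1,\dots,n\}$ and $\mathfrak Y_J=(Y_i)_{i\in J}$.

Each estimator is defined when its set of optimal shapes is nonempty and compact. Ties are resolved by taking the unique matrix of largest determinant in the convex hull of that set, rescaled to determinant one.

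## 3 Properties of the estimators

**Matrix affine equivariance.** An *equivariant estimator* is a Borel map $\hat\Gamma$ from an invariant Borel set of samples to the shapes, such that
$$\hat\Gamma(A\mathfrak YB+C)\propto B'\hat\Gamma(\mathfrak Y)B$$
for all invertible $A,B$ and all $C$.

**Lemma 2.** *The estimators $\hat\Gamma_T$ and $\hat\Gamma_D$ are equivariant.*

We measure errors by $\Delta(\Gamma_1,\Gamma_2)$, the logarithm of the ratio of the largest to the smallest eigenvalue of $\Gamma_1^{-1}\Gamma_2$. This is a metric on shapes that is invariant under $\Gamma\mapsto B'\Gamma B$.

**Breakdown point.** An estimator *resists $(k,m)$ at $\mathfrak X$* if it is defined at all $(k,m)$-corruptions of $\mathfrak X$ and its values there are $\Delta$-bounded. Trimming observations gives little protection against rows.

**Proposition 2.** *Let $p/q<m\le p$ and $m<h\le n$. At no sample does the column shape of the MMCD with subset size $h$ resist $(0,m)$. In particular, one row suffices if $p<q$.*

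The proof only uses rows that are multiples of one fixed profile, such as rows that are constant across the columns.

For $m\ge1$ and $k\ge0$, call $(k,m)$ *admissible* if, with $N=n-2k-1$,
$$N>m\qquad\text{and}\qquad(N-m)\min\{p-2m,\ Nq-p\}\ge q,\tag{4}$$
and $(p,q,m,N)$ is none of
$$(2m+2,\,2,\,m,\,m+2),\qquad(4,4,1,3),\qquad(8,4,2,3),\qquad(10,4,1,3).\tag{5}$$

**Theorem 1.** *Let $1\le m\le p$ and $0\le k\le n$.*

*(a) If $(k,m)$ is admissible, then $\hat\Gamma_D$ resists $(k,m)$ at Lebesgue-almost every sample.*

*(b) Otherwise, every equivariant estimator fails to resist $(k,m)$ on a set of samples of positive Lebesgue measure.*

Supplement C contains the proofs of these three results. For $p\le q$, condition (4) reads $p>2m$ and $(n-2k-m-1)(p-2m)\ge q$, and the only exception is $(4,4,1,3)$. When $n$ is large, any minority of the rows and almost half of the observations can therefore be corrupted together. On the other hand, no equivariant estimator resists $n-1$ rows at almost every sample, however large $p$ is.

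**Consistency.** Corrupted rows cause no asymptotic bias, although they remain present in every observation.

**Proposition 3.** *Fix $p$, $q$, $k=0$ and $1\le m<p/2$. Let the $X_i$ be i.i.d. with positive definite covariance $\Sigma^{\rm col}\otimes\Sigma^{\rm row}$. Almost surely, $\hat\Gamma_T(\mathfrak Y)$ and $\hat\Gamma_D(\mathfrak Y)$ converge to $\Gamma_0$ as $n\to\infty$, uniformly over the $(0,m)$-corruptions $\mathfrak Y$ of $\mathfrak X$.*

**Optimal rate and the cost of equivariance.** In the next three results, $\mathfrak X$ is an i.i.d. sample from an arbitrary nonsingular matrix normal distribution, and $c_0,c_1>0$ are absolute constants.

**Theorem 2.** *Let $0\le m<p/2$, $t>0$ and $n\ge c_1(p+q+t)$. With probability at least $1-4e^{-t}$, all $(0,m)$-corruptions $\mathfrak Y$ of $\mathfrak X$ satisfy*
$$\Delta(\hat\Gamma_T(\mathfrak Y),\Gamma_0)\le c_1\,\frac p{p-2m}\cdot\frac{m+\sqrt{q+t}}{\sqrt{np}}.$$

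For $m\lesssim\sqrt q$ and $m\le p/4$ this is the rate $\sqrt{q/(np)}$ of clean data with known row covariance. The term in $m$ cannot be improved.

**Theorem 3.** *Let $0\le m<p/2$, $n\ge c_1(p+q)$ and $m+\sqrt q\ge\log p$, and let $\hat\Gamma$ be any equivariant estimator. With probability at least $2/5$, there is a $(0,m)$-corruption $\mathfrak Y$ of $\mathfrak X$ at which $\hat\Gamma$ is undefined or*
$$\Delta(\hat\Gamma(\mathfrak Y),\Gamma_0)\ge c_0\,\frac{m+\sqrt q}{\sqrt{np}}.$$

**Proposition 4.** *Let $1\le m\le p/4$, $t>0$ and $n\ge c_1(p+q+t)$. If equivariance is not required, there is an estimator whose error, with probability at least $1-4e^{-t}$ and for all $(0,m)$-corruptions, is at most*
$$c_1\sqrt{\frac{q+t+m\log(p/m)}{np}}.$$

For square matrices with a quarter of the rows corrupted, the best equivariant rate is thus $\sqrt{p/n}$, while $1/\sqrt n$ is attainable without equivariance.

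**Remark 1.** For $k=0$ and $m\ge1$, one estimator has both optimality properties. Minimizing $L$ over $\{\Gamma:D(\Gamma)\ge\frac12\max D\}$ gives the conclusions of Theorem 1(a) and Theorem 2.

The statements from Proposition 3 onward are proved in Supplement D.

## 4 Examples

The table evaluates Theorem 1 at the dimensions of the three data sets in Mayrhofer et al. (2024). The entries are pairs $(k,m)$ that can be resisted, with $k$ maximal for the given $m$. The MMCD column uses their breakdown formula and Proposition 2.

| Data | $(n,p,q)$ | MMCD | $\hat\Gamma_D$, one row | $\hat\Gamma_D$, most rows |
|---|---|---|---|---|
| Glacier weather | $(127,5,12)$ | $(61,0)$ | $(60,1)$ | $(56,2)$ |
| Handwriting, healthy group | $(85,15,25)$ | $(40,0)$ | $(40,1)$ | $(26,7)$ |
| Video | $(633,128,160)$ | $(314,0)$ | $(314,1)$ | $(244,63)$ |

Protection against one row costs at most one outlying observation in these formats. For the video format, 63 of the 128 pixel lines and 244 of the 633 frames can be replaced at once.

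## 5 Summary and conclusions

The two Kronecker factors need not break down together. Trimming the eigenvalues in the likelihood equation protects the column shape against corrupted rows and retains matrix affine equivariance. Theorem 1 gives the exact limit of this protection, and Theorems 2 and 3 give its accuracy. By transposition, all results apply to the row shape under corrupted columns.

We have not given an algorithm with guarantees for the two optimization problems. The rates are proved for $k=0$, and the matching lower bound leaves out the range $m+\sqrt q<\log p$.

---

# Supplement

## A Preliminaries

We write
$$N=n-2k-1,\qquad P=p-m,\qquad r=p-2m,\qquad s=Nq-p,\qquad\bar b=q-b.$$
The symbol $\lesssim$ hides absolute constants.

If $Z_1,\dots,Z_N$ are orthonormal contrasts of $N+1$ observations, then $S(\Omega)=\sum_iZ_i\Omega Z_i'$. For a sample from $\mathcal{MN}(M,I,I)$, the contrasts have i.i.d. standard normal entries.

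Both quadratic forms in (2) vanish on $\ker S(I)$, and the denominator is positive definite on the quotient. For a fixed sample, $\lambda_j$ is therefore continuous in $(V,\Gamma)$, and $L$ and $D$ are continuous in $\Gamma$. The positive definite matrices with $\Delta(\Gamma,I)\le c$ form a convex cone, so resolving ties preserves any such bound.

Sets described by a Borel condition on all corruptions are complements of projections of Borel sets. They are thus universally measurable.

We use three standard facts.

**(F1)** Let $G$ be a $p\times N$ standard Gaussian matrix with $p\le N$. Its singular values satisfy $\max_j|\sigma_j-\sqrt N|\le\sqrt p+t$ with probability at least $1-2e^{-t^2/2}$. A function of $G$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$ (Davidson and Szarek, 2001).

**(F2)** Chernoff's method, which uses only the moment generating function, gives $\Pr(|\chi^2_d-d|>2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000). It also gives $\Pr(\chi^2_d\le\varepsilon d)\le(e\varepsilon)^{d/2}$.

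**(F3)** Let a real symmetric matrix have eigenvalues $\nu_1\ge\dots\ge\nu_p$. It has a compression to a $(p-m)$-dimensional subspace with eigenvalues $\theta_1\ge\dots\ge\theta_{p-m}$ if and only if $\nu_j\ge\theta_j\ge\nu_{j+m}$ for all $j$ (Fan and Pall, 1957).

## B Proofs of Section 2

*Proof of Proposition 1.* Put $\Sigma^{\rm col}=\Gamma$ and insert the first equation of (1) into the second. This gives
$$\Gamma=\frac qp\sum_i(Y_i-\bar Y)'S(\Gamma^{-1})^{-1}(Y_i-\bar Y).$$
The two sides agree if and only if their quadratic forms agree on $\{v:v'\Gamma v=1\}$. At such $v$, the right side gives $\frac qp\operatorname{tr}(S(\Gamma^{-1})^{-1}S(vv'))$. ∎

*Proof of Lemma 1.* This is the argument for Cauchy's interlacing theorem. The quotients in (2) for $\mathfrak X$ and $\mathfrak Y$ coincide on the vectors $u$ supported on the clean rows. A subspace of dimension $j$ contains a $(j-m)$-dimensional subspace of such vectors, which gives the upper bound. Exchanging $\mathfrak X$ and $\mathfrak Y$ gives the lower bound. ∎

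## C Equivariance and breakdown proofs

*Proof of Lemma 2.* Passing to $A\mathfrak YB+C$ changes $S(\Omega)$ into $AS(B\Omega B')A'$. Hence (2) is unchanged if $(V,\Gamma)$ is replaced by $(B^{-1}V,B'\Gamma B)$, suitably rescaled. The action on shapes is the restriction of a linear map that preserves determinants, so it commutes with the rule for ties. Both estimators have semialgebraic graphs by the Tarski–Seidenberg theorem, and are therefore Borel. ∎

*Proof of Proposition 2.* Fix $0\ne f\in\mathbb R^q$ and replace row $j$ of $X_i$ by $i^jf'$, for all $i$ and $j=1,\dots,m$. Let $|H|=h$, let $\Gamma$ be any shape, and put $v=\Gamma^{-1}f/\sqrt{f'\Gamma^{-1}f}$.

Since $h>m$, no nonzero polynomial $\sum_{j=1}^mu_ji^j$ is constant on $H$. For $\mathfrak Y_H$, the numerator and denominator in (2) are therefore equal and positive at every $u\ne0$ supported on the first $m$ rows. Thus $\sum_j\lambda_j(v;\Gamma,\mathfrak Y_H)\ge m>p/q$. By Proposition 1, (1) has no positive definite solution on any $h$-subset.

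The failure is not confined to this one sample. For $\Gamma$ in a compact set, the same quotients are uniformly close to one at nearby samples. Where the MMCD exists, its column shape therefore leaves every compact set as the sample approaches $\mathfrak Y$. ∎

### C.1 Attaining the bound

**Lemma 3.** *If $(k,m)$ is admissible, then $\rho_b+\rho_{\bar b}>p$ for $1\le b<q$. In particular, $m<\rho_b\le p-m$.*

*Proof.* By (3), $\rho_b\le\min(P,Nb)$, so the second claim follows from the first. Suppose $\rho_b+\rho_{\bar b}\le p$. By (4),
$$\min(P,Nb)+\min(P,N\bar b)\ge\min(2P,\,P+N,\,Nq)>p.$$
We can thus choose $\rho\in[\rho_b,\min(P,Nb)]$ and $\bar\rho\in[\rho_{\bar b},\min(P,N\bar b)]$ with $\rho+\bar\rho=p$. Put $a=P-\rho$, $x=Nb-\rho$, $\bar a=P-\bar\rho$ and $\bar x=N\bar b-\bar\rho$. These nonnegative integers satisfy
$$ax\le b\bar b,\quad\bar a\bar x\le b\bar b,\quad a+\bar a=r,\quad x+\bar x=s,\quad x+\bar a=Nb-m,\quad a+\bar x=N\bar b-m.$$

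This system and (4) are invariant under $(a,x,\bar a,\bar x,r,s)\mapsto(\bar x,\bar a,x,a,s,r)$, so we may assume $r\le s$. They are also invariant under exchanging barred and unbarred letters, so we may assume $\bar a\le rb/q$. Then $a\ge r\bar b/q>0$, and
$$x\le b\bar b/a\le bq/r\le b(N-m).\tag{6}$$

*Case $r<q$.* Here $\bar a\le b-1$, and (6) gives $\bar a=Nb-m-x\ge m(b-1)$. If $b=1$, then $\bar a=0$ and $ax=r(N-m)\ge q>b\bar b$, which is impossible.

So $b\ge2$, $m=1$, $\bar a=b-1$, and equality holds throughout (6). This yields $q=r(N-1)$ and $b-1=rb/q=b/(N-1)$, hence $b=2$, $N=3$ and $q=2r$. Now $\bar a=1$, $a=r-1$ and $\bar x=5r-6$, while $b\bar b=4r-4$. It follows that $r=2$ and $s=8$. Undoing the possible exchange of $r$ and $s$, we obtain $(4,4,1,3)$ or $(10,4,1,3)$.

*Case $r\ge q$.* By (6), $x\le b$. Hence $\bar x=s-x\ge\bar b$, and so $\bar a\le b$. From $Nq=r+s+2m$ we get $N\ge3$. Therefore $x+\bar a\ge N(b-1)+1\ge2b-1$, and one of $x,\bar a$ equals $b$.

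If $x=b$, then $a\le\bar b$ and $\bar a=r-a\ge b$. If $\bar a=b$, then $\bar x\le\bar b$ and $x=s-\bar x\ge b$. In both cases $x=\bar a=b$, and then $a=\bar x=\bar b$ and $r=s=q$. The last two equations of the system give
$$(N-2)b=(N-2)\bar b=m\le N-1.$$
Either $b=\bar b=1$, or $b=\bar b=2$ and $N=3$. These are the tuples $(2m+2,2,m,m+2)$ and $(8,4,2,3)$.

All four outcomes are excluded by (5). ∎

*Proof of Theorem 1(a).* Fix $N+1$ observations and $P$ rows of $\mathfrak X$, with contrasts $Z_i\in\mathbb R^{P\times q}$. For $V$ of rank $b$, the map $(Z_i)\mapsto[Z_1V,\dots,Z_NV]$ is a linear surjection onto $\mathbb R^{P\times Nb}$. In that space, the matrices of rank $\rho$ form a manifold of codimension $(P-\rho)(Nb-\rho)$.

The rank depends on $V$ only through its column space, which has $b(q-b)$ parameters. For $\rho<\rho_b$ the codimension exceeds this number. Outside a null set of samples, the rank is therefore at least $\rho_b$ for all $V$.

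Fix such an $\mathfrak X$. By compactness there is $\gamma>0$ with
$$\lambda_{\rho_b}(V;I,\cdot)\ge\gamma\qquad\text{for all }b\text{ and all }V\text{ with }V'V=I_b,\tag{7}$$
on every subarray of $\mathfrak X$ with $N+1$ observations and $P$ rows.

Let $\mathfrak Y$ be a $(k,m)$-corruption with clean observations $H_0$. Adding rows can only increase (2), so (7) holds for $\mathfrak Y_J$ whenever $J\subseteq H_0$ and $|J|=N+1$. Thus $D(I)\ge\gamma$.

Now let $D(\Gamma)\ge\gamma/2$, with the maximum attained at $H$. Choose $J\subseteq H\cap H_0$ of size $n-2k$, and let $S$ refer to $\mathfrak Y_J$. Write $\Gamma^{-1}=\sum_l\omega_le_le_l'$ with orthonormal $e_l$ and $\omega_1\ge\dots\ge\omega_q$. For $1\le b<q$, put
$$V_1=(e_1,\dots,e_b),\qquad V_2=(\sqrt{\omega_{b+1}}\,e_{b+1},\dots,\sqrt{\omega_q}\,e_q).$$

By (7), there is a subspace of dimension $\rho_b$ whose nonzero vectors satisfy $u'S(V_1V_1')u\ge\gamma\,u'S(I)u>0$. Since $V_2'\Gamma V_2=I_{\bar b}$, there is also a subspace of dimension $\rho_{\bar b}$ on which $u'S(V_2V_2')u\ge\frac\gamma2u'S(\Gamma^{-1})u$. By Lemma 3 they share a vector $u\neq0$, and
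$$\omega_{b+1}\,u'S(I)u\ \ge\ u'S(V_2V_2')u\ \ge\ \tfrac\gamma2\,\omega_b\,u'S(V_1V_1')u\ \ge\ \tfrac{\gamma^2}2\,\omega_b\,u'S(I)u.$$
Hence $\Delta(\Gamma,I)\le(q-1)\log(2/\gamma^2)$. The maximizers of $D$ thus form a nonempty compact set, with a bound that does not depend on $\mathfrak Y$. ∎

### C.2 Sharpness of the bound

The idea is to find two zero patterns that ordinary data can have in suitable coordinates, and to glue them into one corrupted sample.

Consider the map $(A,B,Z_1,\dots,Z_N)\mapsto(AZ_iB)_{i\le N}$. Here $A\in\mathbb R^{P\times P}$, $B\in\mathbb R^{q\times q}$, and all $Z_i\in\mathbb R^{P\times q}$ vanish on a fixed $a\times b$ block. Call $(a,b)$ *typical* if the differential of this map is surjective at some point with $A$ and $B$ equal to the identity. The position of the block is irrelevant.

**Lemma 4.** *Let $r,N\ge1$, and let $(k,m)$ not be admissible. Then there are typical pairs $(a,b)$ and $(\bar a,\bar b)$ with $a+\bar a=r$ and $1\le b<q$.*

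*Proof.* Put $x=\max(Nb-P+a,0)$. We claim that $(a,b)$ is typical if an $a\times x$ rectangle of cells can be cut into at most $N$ rectangles that fit, by translation and without overlap, into a $\bar b\times b$ rectangle. This includes the case $ax=0$.

For $a=0$ there is nothing to prove. Otherwise write
$$Z_i=\begin{pmatrix}U_i&0\\ *&T_i\end{pmatrix},$$
with $U_i$ of size $a\times\bar b$. Perturb the upper right blocks of $A=I$ and $B=I$ by $F\in\mathbb R^{a\times(P-a)}$ and $G\in\mathbb R^{\bar b\times b}$. It suffices that
$$(F,G)\mapsto FT+[U_1G,\dots,U_NG],\qquad T=[T_1,\dots,T_N],$$
maps onto $\mathbb R^{a\times Nb}$.

Choose zero-one matrices $U_i$ and $V_i\in\mathbb R^{b\times x}$ so that $U_iGV_i$ copies the $i$-th piece from $G$ to its place in the $a\times x$ rectangle. Then $G\mapsto\sum_iU_iGV_i$ maps onto $\mathbb R^{a\times x}$. In particular, the matrix $V\in\mathbb R^{Nb\times x}$ obtained by stacking the $V_i$ has rank $x$.

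Since $Nb-x\le P-a$, we can choose $T$ with kernel equal to the column space of $V$. The matrices $FT$ are then exactly those annihilated by right multiplication with $V$. Together with the surjectivity in $G$, this proves the claim.

There are three cases.

1. Let $(N-m)r<q$, which includes $N\le m$. Take $(r,1)$ and $(0,q-1)$. For the first pair, $x=\max(N-m,0)$, and the $x$ columns of height $r$ fit into one column of height $q-1$.
2. Let $N>m$ and $(N-m)s<q$. Then $P\ge N$, since otherwise $s=N(q-2)+(N-P)+(N-m)\ge q$. Take $(P-N,1)$, for which $x=0$, and $(N-m,q-1)$, for which $x=\max(s,0)$. The $N-m$ rows of length $x$ fit into one row of length $q-1$.
3. In the cases (5), take $(r/2,q/2)$ twice, so that $x=s/2$. For $q=2$ both rectangles are $1\times1$. For $q=4$, a $1\times4$, $2\times2$ or $4\times1$ rectangle must fit into a $2\times2$ square, and two pieces suffice. ∎

**Lemma 5.** *Let $\phi_\delta(\xi)\in\mathbb R^d$ be polynomial in $(\delta,\xi)$, and let the differential of $\phi_0$ be surjective somewhere. Let $\xi$ be standard Gaussian, and let universally measurable sets $\mathcal E_c$ increase to a set of full Lebesgue measure. Then*
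$$\lim_{c\to\infty}\liminf_{\delta\to0}\Pr(\phi_\delta(\xi)\in\mathcal E_c)=1.$$

*Proof.* The differential is surjective outside a proper algebraic set. Near any such point, complete $\phi_0$ to a local diffeomorphism by appending coordinates of $\xi$, and append the same coordinates to $\phi_\delta$. On a small ball $O$ and for all small $\delta$, the completed maps are injective and uniformly bounded, with Jacobians bounded away from zero.

Hence there are a constant $c_O$ and a bounded set $Q_O$ such that, for all small $\delta$,
$$\Pr(\xi\in O,\ \phi_\delta(\xi)\notin\mathcal E_c)\le c_O\operatorname{Leb}(Q_O\setminus\mathcal E_c).$$
The right side tends to zero as $c\to\infty$. Finitely many such balls cover a set of probability arbitrarily close to one. ∎

*Proof of Theorem 1(b).* If $r\le0$, split the rows into two groups of size at most $m$, and multiply the first group on the right by an invertible $B$. The resulting $\mathfrak Y$ and $\mathfrak YB^{-1}$ are both corruptions of $\mathfrak X$. By equivariance, their estimates cannot both stay bounded as $\Delta(B'B,I)\to\infty$. If $N\le0$, argue in the same way with the map $X\mapsto X_1+(X-X_1)B$ and a split of $X_2,\dots,X_n$ into two groups of size at most $k$.

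Now let $r,N\ge1$, and take the pairs from Lemma 4. Partition the three index sets as follows:

- the observations into $\{1\},J,K,\bar K$, of sizes $1,N,k,k$;
- the rows into $R,\bar R,T,\bar T$, of sizes $a,\bar a,m,m$;
- the columns into $Q,\bar Q$, of sizes $b,\bar b$.

The *first window* consists of the observations outside $\bar K$ and the rows outside $\bar T$. The *second window* consists of the observations outside $K$ and the rows outside $T$. Each has $n-k$ observations and $P$ rows.

Let $\Xi$ be an $n\times p\times q$ array with first observation zero and i.i.d. standard normal entries elsewhere. Let $\mathfrak Z_\delta$ be its first window, with the block $J\times R\times Q$ multiplied by $\delta$. Let $\bar{\mathfrak Z}_\delta$ be its second window, with the block $J\times\bar R\times\bar Q$ multiplied by $\delta$.

For $0<\delta<1$, let the diagonal matrix $A_\delta$ multiply the rows in $\bar R$ by $\delta$, and let $B_\delta$ multiply the columns in $Q$ by $1/\delta$. On the overlap of the windows,
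$$\begin{pmatrix}I&0\\0&\delta I\end{pmatrix}\begin{pmatrix}\delta\,\Xi_{RQ}&\Xi_{R\bar Q}\\\Xi_{\bar RQ}&\Xi_{\bar R\bar Q}\end{pmatrix}\begin{pmatrix}\delta^{-1}I&0\\0&I\end{pmatrix}=\begin{pmatrix}\Xi_{RQ}&\Xi_{R\bar Q}\\\Xi_{\bar RQ}&\delta\,\Xi_{\bar R\bar Q}\end{pmatrix}.$$
Hence there is a sample $\mathfrak Y$ with first window $\mathfrak Z_\delta$ such that $A_\delta\mathfrak YB_\delta$ has second window $\bar{\mathfrak Z}_\delta$.

Suppose that an equivariant $\hat\Gamma$ resists $(k,m)$ almost everywhere. Let $\mathcal E_c$ be the set of arrays such that $\hat\Gamma$ is defined, with $\Delta(\hat\Gamma,I)\le c$, at every sample having that array as its first window. Define $\bar{\mathcal E}_c$ in the same way for the second window. By Fubini's theorem, both families increase to sets of full measure.

Take independent standard Gaussian $A\in\mathbb R^{P\times P}$, $B\in\mathbb R^{q\times q}$ and $C\in\mathbb R^{P\times q}$. Lemma 5 applies to $A\mathfrak Z_\delta B+C$ and to $A\bar{\mathfrak Z}_\delta B+C$. Indeed, at $\delta=0$ the first observation is $C$, the observations in $K$ or $\bar K$ are unconstrained, and typicality gives surjectivity for those in $J$.

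Thus there is $c$ such that, for every small $\delta$, some realization with invertible $A,B$ satisfies
$$A\mathfrak Z_\delta B+C\in\mathcal E_c,\qquad A\bar{\mathfrak Z}_\delta B+C\in\bar{\mathcal E}_c,\qquad\Delta(B'B,I)\le c.$$
Extend $A$ by the identity and $C$ by zeros on the rows outside the respective window. Equivariance gives $\Delta(\hat\Gamma(\mathfrak Y),I)\le2c$ and $\Delta(B_\delta\hat\Gamma(\mathfrak Y)B_\delta,I)\le2c$. Therefore $2\log(1/\delta)=\Delta(B_\delta^2,I)\le4c$ for all small $\delta$, a contradiction. ∎

## D Consistency and rate proofs

Here $k=0$ and $N=n-1$.

### D.1 Upper bounds

Translations and column transformations map corruptions to corruptions. The bounds in Lemma 1 are invariant under row transformations of $\mathfrak X$, and they are all that we use about $\mathfrak Y$. We may therefore assume that $\mathfrak X$ has mean zero and identity covariance.

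Let $S$ refer to $\mathfrak X$. For unit vectors $v$ define
$$E_v=S(vv')/N-I,\qquad\bar E=S(I)/(Nq)-I,\qquad\eta=\max_v\|E_v\|,\qquad\mu_j(v)=q\lambda_j(v;I,\mathfrak X).$$
The matrix $\bar E$ is the average of the $E_v$ over any orthonormal basis. If $\eta\le1/12$, the numbers $\mu_j(v)-1$ are the eigenvalues of
$$(I+\bar E)^{-1/2}(E_v-\bar E)(I+\bar E)^{-1/2},\tag{8}$$
and so $|\mu_j(v)-1|\le3\eta$.

**Lemma 6.** *Let $\eta\le1/12$ and $\varepsilon\le1/4$. Suppose that, for every unit $v$, each average of $r$ of the $\mu_j(v)$ lies within $\varepsilon$ of one. For every $(0,m)$-corruption, $L(I)\le\varepsilon$, and $L(\Gamma)\le\varepsilon$ implies $\Delta(\Gamma,I)\le9\varepsilon$.*

*Proof.* Write $\Delta=\Delta(\Gamma,I)$ and $\Omega=\Gamma^{-1}/\operatorname{tr}\Gamma^{-1}=\sum_l\omega_le_le_l'$, with $\omega_1\ge\dots\ge\omega_q$. Put $E_\Omega=\sum_l\omega_lE_{e_l}$. For unit $v$, the numbers $\lambda_j(v/\sqrt{v'\Gamma v};\Gamma,\mathfrak X)$ are the eigenvalues of
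$$\frac1{v'\Omega^{-1}v}(I+E_\Omega)^{-1}(I+E_v).\tag{9}$$
Since $q\omega_q\ge e^{-\Delta}$, we have $\sum_l|\omega_l-1/q|\le2(1-q\omega_q)\le2\Delta$. So $\|E_\Omega-\bar E\|\le2\eta\Delta$, and
$$e^{-\Delta/4}(I+\bar E)\preceq I+E_\Omega\preceq e^{\Delta/4}(I+\bar E).$$

Let $\tau(v)$ be $q$ times the trimmed mean in Definition 1, taken in the direction of $v$. By Lemma 1, that trimmed mean lies between the averages of the $r$ smallest and the $r$ largest eigenvalues of (9). With $\kappa(v)=q/(v'\Omega^{-1}v)$, we obtain
$$(1-\varepsilon)e^{-\Delta/4}\le\tau(v)/\kappa(v)\le(1+\varepsilon)e^{\Delta/4}.$$
For $\Gamma=I$ this gives $L(I)\le\varepsilon$. If $L(\Gamma)\le\varepsilon$, then
$$e^\Delta=\frac{\max\kappa}{\min\kappa}\le\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^2e^{\Delta/2},$$
and hence $\Delta\le9\varepsilon$. ∎

*Proof of Proposition 3.* By the strong law of large numbers, $\eta\to0$. Lemma 6 with $\varepsilon=3\eta$ gives the claim for $\hat\Gamma_T$.

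For large $n$, the pair $(0,m)$ is admissible, so Lemma 1 applies to $j=\rho_b$ by Lemma 3. Together with (9) at $v=e_q$, it gives
$$D(I)\ge\frac1q\cdot\frac{1-\eta}{1+\eta},\qquad D(\Gamma)\le\omega_q\,\frac{1+\eta}{1-\eta}.\tag{10}$$
Every maximizer of $D$ thus has $q\omega_q\ge(1-\eta)^2/(1+\eta)^2$. Since $\sum_l\omega_l=1$, the maximizers exist and converge uniformly to $I$. ∎

*Proof of Theorem 2.* Let $\|\cdot\|_{(l)}$ denote the sum of the $l$ largest singular values. We show that with probability at least $1-4e^{-t}$, all unit $v$ satisfy
$$\|E_v\|\le\frac1{12},\qquad\|E_v\|_{(2m)}\lesssim\frac{m\sqrt p+\sqrt{m(q+t)}}{\sqrt N},\qquad\Bigl|\sum_j\mu_j(v)-p\Bigr|\lesssim\sqrt{\frac{p(q+t)}N}.\tag{11}$$
On the unit sphere, each left side is the norm of a homogeneous quadratic function of $v$. By polarization, its supremum is at most twice its maximum over a $1/4$-net, which can be chosen with at most $9^q$ points. It suffices to treat a fixed $v$, with failure probability $4e^{-t_1}$, where $t_1=t+q\log9$.

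Write $S(vv')=GG'$, with $G$ a $p\times N$ standard Gaussian matrix. Let $f_l(G)$ be the Euclidean norm of the $l$ largest of the numbers $|\sigma_j(G)-\sqrt N|$. This function is 1-Lipschitz, and its mean is $\lesssim\sqrt{lp}$ by (F1). Hence $f_l\lesssim\sqrt{lp}+\sqrt{t_1}$, except with probability $e^{-t_1}$.

For $l=1$ and large $c_1$, this gives the first bound in (11). We then have $\|E_v\|_{(l)}\le3\sqrt l\,f_l/\sqrt N$, and $l=2m$ gives the second.

For the third bound, write $[Z_1,\dots,Z_N]=S(I)^{1/2}O$. The matrix $O$ has orthonormal rows and is independent of $S(I)$, and $\mathbb E\,S(I)=NqI$. With $\Pi=I_N\otimes vv'$,
$$N\sum_j\mu_j(v)=Nq\operatorname{tr}(O\Pi O')=\mathbb E[\operatorname{tr}S(vv')\mid O].$$
Here $\operatorname{tr}S(vv')\sim\chi^2_{Np}$. By Jensen's inequality, the moment generating function of the left side is at most that of $\chi^2_{Np}$. Now (F2) completes the proof of (11).

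By (8), the sum of any $2m$ of the $|\mu_j(v)-1|$ is at most $3\max_v\|E_v\|_{(2m)}$. The hypothesis of Lemma 6 therefore holds with some $\varepsilon\le3\eta\le1/4$ satisfying
$$\varepsilon\lesssim\frac{m\sqrt p+\sqrt{p(q+t)}}{r\sqrt N}=\frac pr\cdot\frac{m+\sqrt{q+t}}{\sqrt{Np}}.$$
The minimizers of $L$ form a nonempty compact set within distance $9\varepsilon$ of $I$. ∎

*Proof of Remark 1.* The proof of Theorem 1(a) bounds the whole set $\{D\ge\gamma/2\}$. If $\eta\le1/12$, then (10) gives $D(I)\ge(11/13)^2\max D>\frac12\max D$. So $I$ is feasible, and Lemma 6 applies to the constrained minimizers. ∎

*Proof of Proposition 4.* For every set of $p-2m$ rows, compute the estimator of Definition 1 without trimming. Apply Theorem 2 to these subarrays of $\mathfrak X$, with $t+\log\binom p{2m}$ in place of $t$. With probability at least $1-4e^{-t}$, all the estimates lie within a distance $\varepsilon$ of $\Gamma_0$, where $\varepsilon$ has the stated order.

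Given $\mathfrak Y$, choose the set of $p-m$ rows whose $(p-2m)$-subsets give estimates of smallest diameter, and return one of these estimates. The diameter counts as infinite if an estimate is undefined. The clean rows have diameter at most $2\varepsilon$, and the chosen set contains $p-2m$ clean rows. The error is thus at most $3\varepsilon$. ∎

### D.2 Lower bound

We first show that the relevant eigenvalues do not cluster. The resolvent argument is adapted from Erdős et al. (2010).

**Lemma 7.** *Let $G_1\in\mathbb R^{P\times N}$ and $G_2\in\mathbb R^{P\times N_2}$ be independent standard Gaussian matrices, where $N_2\ge N$ and $N/p$ exceeds a large constant. Let $\max(2,\frac12\log p)\le m<P$. There is $\delta\asymp m/\sqrt{NP}$ such that, with probability at least $4/5$, the eigenvalues $\ell_1\ge\dots\ge\ell_P$ of $(G_2G_2'/N_2)^{-1}G_1G_1'/N$ satisfy*
$$\ell_j\ge(1+\delta)\,\ell_{j+m}\qquad\text{for all }j\le P-m.\tag{12}$$

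*Proof.* By (F1), with probability at least $9/10$ we have $\Psi=(G_2G_2'/N_2)^{-1}\succeq I/2$, and all $\ell_j$ lie in a fixed interval $\mathcal I\subseteq[3/4,2]$ of length $\lesssim\sqrt{P/N}$.

Condition on $G_2$ with $\Psi\succeq I/2$, and rotate so that $\Psi$ is diagonal. The $\ell_j$ are the eigenvalues of $F=\Psi^{1/2}G_1G_1'\Psi^{1/2}/N$. For a small constant $\varepsilon$, put $w=\sqrt\varepsilon\,m/(4\sqrt{NP})\le1/4$, and fix $x\in\mathcal I$.

Let $F^{(j)}$ be $F$ without row and column $j$, with eigenvalues $\nu_\alpha$. Let $\xi_\alpha$ be the coordinates of the deleted column, without its diagonal entry, in an eigenbasis of $F^{(j)}$. Given the other rows of $G_1$, the $\xi_\alpha$ are independent centered normal variables with variances $\Psi_{jj}\nu_\alpha/N$. These variances are at least $1/(4N)$ when $|\nu_\alpha-x|\le w$.

Call $(j,x)$ *bad* if at least $m$ of the $\nu_\alpha$ lie within $w$ of $x$ and the corresponding $\xi_\alpha^2$ sum to at most $\varepsilon m/(4N)$. By (F2), this has probability at most $(e\varepsilon)^{m/2}$.

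Suppose that no $(j,x)$ is bad, but more than $m$ eigenvalues of $F$ lie within $w$ of $x$. By interlacing, each $F^{(j)}$ has at least $m$ eigenvalues there. For $z=x+\mathrm iw$, the Schur complement formula gives
$$|(F-z)^{-1}_{jj}|=\Bigl|F_{jj}-z-\sum_\alpha\frac{\xi_\alpha^2}{\nu_\alpha-z}\Bigr|^{-1}\le\Bigl(\sum_\alpha\frac{w\,\xi_\alpha^2}{(\nu_\alpha-x)^2+w^2}\Bigr)^{-1}\le\frac{8Nw}{\varepsilon m}.$$
Hence
$$\frac m{2w}<\operatorname{Im}\operatorname{tr}(F-z)^{-1}\le\frac{8NPw}{\varepsilon m},$$
which contradicts the choice of $w$.

Let $x$ run through a grid of spacing $w$ in $\mathcal I$. It has $\lesssim P/\sqrt\varepsilon$ points. Since $p^2\le e^{4m}$ and $m\ge2$, the probability that some pair is bad is $\lesssim\varepsilon^{-1/2}(e^9\varepsilon)^{m/2}\lesssim\sqrt\varepsilon$. This is at most $1/10$ for small $\varepsilon$. Outside the two exceptional events, $\ell_j-\ell_{j+m}>w$ for all $j$, and (12) holds with $\delta=w/2$. ∎

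*Proof of Theorem 3.* We treat the two terms of the rate separately.

*Case $m\le\sqrt q$.* We take $\mathfrak Y=\mathfrak X$ and use the standard comparison with a randomly spiked covariance. Let $\beta=\sqrt{q/(10np)}$. By equivariance, the probability $\pi$ that $\hat\Gamma$ is defined and has error below $\frac12\log(1+\beta)$ is the same for all matrix normal distributions.

Take $M=0$ and $\Sigma^{\rm row}=I$. Compare $\Sigma^{\rm col}=I$ with the mixture over $\Sigma^{\rm col}=I+\beta uu'$, where $u$ is uniform on the unit sphere. With $\zeta$ standard normal, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E(1-\beta^2u_1^2)^{-np/2}\le\mathbb E\,e^{qu_1^2/10}\le\mathbb E\,e^{\zeta^2/10}=\sqrt{5/4}.$$
The last inequality is Jensen's, since $qu_1^2$ is the conditional mean of a squared coordinate of a standard Gaussian vector given its direction.

The total variation distance is therefore below $1/5$. As $\Delta(I,I+\beta uu')=\log(1+\beta)$, we get $\pi\le(1-\pi)+1/5$, that is, $\pi\le3/5$.

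*Case $m>\sqrt q$.* Now $m\ge\max(2,\frac12\log p)$, so Lemma 7 applies with $N_2=N(q-1)$. Let $\delta$ be as given there.

Arrange the contrasts of a sample in a $p\times Nq$ matrix. Regard its row space as a subspace of $\mathbb R^N\oplus\mathbb R^{N_2}$, where the first summand belongs to the first data column. By equivariance, $\hat\Gamma$ depends only on this row space.

Let $\mathcal E$ be the set of $P$-dimensional subspaces $W$ such that $\hat\Gamma$ is defined, with $\Delta(\hat\Gamma,I)<\frac12\log(1+\delta)$, at every row space containing $W$.

We may assume $\Sigma^{\rm col}=I$. Let $W$ be the row space of the first $P$ rows of $\mathfrak X$. For every $\Sigma^{\rm row}$, it is distributed as the row space of $[G_1,G_2]$. Each subspace of dimension at most $p$ containing $W$ is the row space of a $(0,m)$-corruption. It therefore suffices to show that $\Pr(W\in\mathcal E)\le3/5$.

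Let $\theta_1(W)\ge\dots\ge\theta_P(W)$ be the eigenvalues of the orthogonal projection onto $\mathbb R^N$, compressed to $W$. Then $\theta_j=\ell_j/(\ell_j+q-1)\in(0,1)$ almost surely. An orthonormal eigenbasis has the form $(\sqrt{\theta_j}\,y_j,\sqrt{1-\theta_j}\,z_j)$, with orthonormal $y_j$ and orthonormal $z_j$. Thus the $\theta_j$ determine $W$ up to the group $\mathcal K=O(N)\times O(N_2)$.

Let $g$ multiply the first summand by $\sqrt{1+\delta}$. This map rescales the first data column, commutes with $\mathcal K$, and multiplies every $\ell_j$ by $1+\delta$. If $W$ satisfies (12), then
$$\theta_j(gW)\ge\theta_j(W)\ge\theta_{j+m}(gW),$$
where $\theta_j=0$ for $j>P$.

Let $U$ be the sum of $gW$ and an $m$-dimensional subspace of $\mathbb R^{N_2}$ orthogonal to $gW$. The compression to $U$ has the eigenvalues $\theta_j(gW)$ and $m$ zeros. By (F3), $U$ contains a subspace with the same $\theta_j$ as $W$. So $\dim U=p$, and $U$ contains both $gW$ and $O_0W$ for some $O_0\in\mathcal K$.

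For any $O\in\mathcal K$, the row space $OU$ contains $OO_0W$, and the row space $g^{-1}OU$ contains $OW$. The estimates at these two row spaces differ by the congruence with $\operatorname{diag}(\sqrt{1+\delta},1,\dots,1)$. They cannot both lie at distance less than $\frac12\log(1+\delta)$ from $I$. Hence $OW$ and $OO_0W$ are never both in $\mathcal E$.

For Haar distributed $O$, these two subspaces have the same law. So $OW\in\mathcal E$ has probability at most $1/2$ whenever $W$ satisfies (12). Since the law of $W$ is $\mathcal K$-invariant,
$$\Pr(W\in\mathcal E)\le\tfrac45\cdot\tfrac12+\tfrac15=\tfrac35.\qquad∎$$
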